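# Relaxation of the Dual Regularized Functional of the Obstacle Problem: a Sharp Threshold for the Penalization Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized gap functional $h_\alpha$ that Bergounioux and Dietrich use to penalize a variational inequality in optimal control. We compute its weakly lower semicontinuous envelope for the unilateral obstacle problem in $H^1_0$, when the operator is linear, coercive and of second order, with Lipschitz principal coefficients. In dimension $d\ge2$, the envelope of $h_\alpha/\alpha^2$ is obtained by raising $\alpha$ pointwise to $\frac14(1/a_1+1/a_2)$, where $a_1,a_2$ are the two smallest eigenvalues of the diffusion matrix. This gives the exact threshold for semicontinuity, which may lie strictly below the threshold for convexity. For the Laplacian and $d\ge 2$, the $n$-th penalized problem is solvable for all data if and only if $n(1-2\alpha)\le1$. For $d\ge2$ we also relax the obstacle control problem with $H^{-1}$ control cost.

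**Keywords:** Variational Inequalities, Optimal Control, Gap Functions, Relaxation, Compensated Compactness.

**AMS subject classification.** 49J40, 49J45, 49J20, 35B27

## 1. Introduction

This paper deals with the penalization of an obstacle problem by its regularized gap functional $h_\alpha$. This functional, due to Auchmuty [2] and Fukushima [8], turns a variational inequality into one smooth equation $h_\alpha=0$. Bergounioux and Dietrich [3] penalize this equation to derive optimality conditions for control problems, following Wenbin and Rubio [13]. They do not minimize the penalized functional but take approximate minimizers given by Ekeland's principle. In the strongly monotone case they also require $\alpha>1/\nu$, where $\nu$ is the monotonicity constant.

So one may ask whether the penalized problems have solutions, and what their minimizing sequences really minimize. The question does not arise in finite dimension, where gap penalties are still being developed [11]. To our knowledge it has not been considered in function spaces.

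We answer it for a coercive linear operator on $H^1_0(\Omega)$ with principal part $-\operatorname{div}(a\nabla\,\cdot)$, where $a$ is Lipschitz. The number $1/\nu$ turns out to be exactly the threshold for convexity of $h_\alpha$ in the state. Weak lower semicontinuity is governed by another quantity, which for $d\ge2$ is
$$\kappa(x)=\frac14\Big(\frac1{a_1(x)}+\frac1{a_2(x)}\Big).$$
It holds if and only if $\alpha\ge\max\kappa$. For smaller $\alpha$ the envelope is again a gap functional: the test functions $z\ge0$ in the definition of $h_\alpha$ are replaced by $z\ge(1-\alpha/\kappa)^+y$. In dimension one, semicontinuity holds for every $\alpha$.

The proof has two parts. The first is a compensated compactness inequality: when positive measures converge weakly in $H^{-1}$, no direction carries more than half of the energy defect of their potentials in the interior. In the plane, for the Laplacian, this is the isotropy property found by Delort [6] (see also Evans and Müller [7]). It belongs with Murat's compactness of the positive cone [12]. We prove the form we need, in every dimension and with variable coefficients, using a kernel that also appears in the anisotropic energies of [4].

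The second part is a periodic construction which concentrates the contact force on thin tubes of codimension two. It is a variant of the correctors of Cioranescu and Murat [5]. Homogenization of this kind has been used in obstacle control by Harder and Wachsmuth [10] for limiting normal cones, and capacitary measures by Alphonse and Wachsmuth [1] for generalized derivatives. Those works concern first-order objects. Here we need the exact energy cost of the microstructure, and for an anisotropic operator the optimal profile is not a capacitary potential.

Section 2 gives the assumptions and a dual expression of $h_\alpha$. Section 3 shows how far convexity leads. The envelope is computed in Section 4. The last section applies it to the penalized problems and to controls in $H^{-1}$.

## 2. Setting the problem

We make the following assumptions throughout.

- $\Omega\subset\mathbb R^d$ is open and bounded, $U=L^2(\Omega)$, and $V=H^1_0(\Omega)$ with $\|y\|=\|\nabla y\|_{L^2}$. The duality mapping is $\Lambda=-\Delta$, and $\|\cdot\|_*$ is the norm of $V'$.
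- $Ay=Ly+b\cdot\nabla y+a_0y$, where $Ly=-\operatorname{div}(a\nabla y)$ and $b,a_0$ are bounded. The matrix $a$ is symmetric, positive definite and Lipschitz on $\overline\Omega$, with eigenvalues $a_1\le\dots\le a_d$.
- $\langle Ay,y\rangle\ge\frac\nu2\|y\|^2$ on $V$, where $\nu>0$ is the largest such constant.
- $T(y,v)=Ay-f-v$, with $f\in V'$.
- $K=\{y\in V\mid y\ge0\}$ and $K^+=\{\xi\in V'\mid\langle\xi,z\rangle\ge0\ \ \forall z\in K\}$.

An obstacle $\varphi\in V$ is reduced to $0$ by translation, and a Lipschitz antisymmetric part of $a$ can be absorbed in $b$. So the operators and obstacles of [3, Section 5.3] are covered. The maps $A-L:V\to V'$ and $U\hookrightarrow V'$ are compact. "Weakly l.s.c." always means sequentially.

The functional of [3] is
$$h_\alpha(y,v)=\sup_{z\in K}\Big[-\alpha\langle T(y,v),z-y\rangle-\tfrac12\|z-y\|^2\Big],\qquad\alpha>0.\tag{2.1}$$
For $y\in K$ it is nonnegative. It vanishes exactly when $y$ solves the obstacle problem, that is, when $T(y,v)\in K^+$ and $\langle T(y,v),y\rangle=0$.

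We define the Lipschitz function $\kappa$ and its maximum by
$$\kappa=\tfrac14\big(a_1^{-1}+a_2^{-1}\big)\ \text{ if }d\ge2,\qquad\kappa=0\ \text{ if }d=1,\qquad\kappa^*=\max_{\overline\Omega}\kappa .$$

### 2.1. Reformulation of the gap functional

We shall need a parameter that depends on $x$. Let $\beta$ be a positive Lipschitz function on $\overline\Omega$. For $(y,\xi,v)\in K\times K^+\times U$ we set
$$G_\beta(y,\xi,v)=\tfrac12\|T(y,v)-\xi\|_*^2+\langle\xi,y/\beta\rangle,\qquad g_\beta(y,v)=\inf_{\xi\in K^+}G_\beta(y,\xi,v).$$

THEOREM 2.1. *Let $y\in K$ and $T=T(y,v)$.*

*i. The infimum is attained and*
$$g_\beta(y,v)=\max\big\{\langle T,p\rangle-\tfrac12\|p\|^2\ \big|\ p\in V,\ p\le y/\beta\big\}.\tag{2.2}$$
*An admissible pair $(p,\xi)$ is optimal if and only if $\xi=T-\Lambda p$ and $\langle\xi,y/\beta-p\rangle=0$.*

*ii. $h_\alpha=\alpha^2g_\alpha$ on $K\times U$, and $g_\beta$ is a norm continuous function of $(y,T)\in K\times V'$.*

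*iii. If $v$ and $G_\beta(y,\xi,v)$ remain bounded, then so does $(y,\xi)$ in $V\times V'$.*

*Proof.* This is standard convex duality. For $p\le y/\beta$ and $\xi\in K^+$,
$$G_\beta(y,\xi,v)-\langle T,p\rangle+\tfrac12\|p\|^2=\tfrac12\|T-\xi-\Lambda p\|_*^2+\langle\xi,y/\beta-p\rangle\ge0 .$$
If $p$ is the maximizer in (2.2), its optimality condition says that $\xi=T-\Lambda p$ belongs to $K^+$ and makes the right-hand side vanish. This proves i.

The substitution $p=(y-z)/\alpha$ gives $h_\alpha=\alpha^2g_\alpha$. Continuity follows from
$$g_\beta=\tfrac12\|T\|_*^2-\tfrac12\operatorname{dist}^2(y/\beta-\Lambda^{-1}T,K).$$

Both terms of $G_\beta$ are nonnegative, so a bound on $G_\beta$ bounds $\|T-\xi\|_*$ and $\langle\xi,y\rangle$. Then iii follows from
$$\tfrac\nu2\|y\|^2\le\langle T-\xi,y\rangle+\langle f+v,y\rangle+\langle\xi,y\rangle.\qquad\blacksquare$$

## 3. Classical convexity approach

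THEOREM 3.1. *The function $h_\alpha(\cdot,v)$ is convex on $K$ for every $v\in U$ if and only if $\alpha\ge1/\nu$. Moreover $\kappa^*\le1/\nu$.*

*Proof.* The bracket in (2.1) is the sum of an affine function of $y$ and of the quadratic form $\alpha\langle Ay,y\rangle-\frac12\|y\|^2$. This form is nonnegative exactly when $\alpha\nu\ge1$, which gives sufficiency.

Conversely, assume convexity for every $v$. By density of $U$ in $V'$ and Theorem 2.1 ii, convexity persists when $f+v$ is replaced by a constant $-M$. Let $y_0,y_1\in C_c^\infty(\Omega)$ be nonnegative. For large $M$ we have $T-\Lambda y/\alpha\in K^+$ for all $y$ in the segment $[y_0,y_1]$. Then $p=y/\alpha$ is optimal in (2.2), and $h_\alpha=\alpha\langle T,y\rangle-\frac12\|y\|^2$ on this segment. So the form is nonnegative at $y_1-y_0$, which is an arbitrary test function.

Finally, testing coercivity with $\chi(x)\cos(k\,e\cdot x)$, where $\chi\in C_c^\infty(\Omega)$ and $k\to\infty$, gives $\nu\le2a_1(x)$ for all $x$. Hence $\kappa\le1/(2a_1)\le1/\nu$. ■

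For $A=-\Delta$ and $d\ge2$ we have $\kappa=1/\nu=\frac12$. For $A=-\partial_1^2-M\partial_2^2$ in the plane, with $M>1$, we have $\kappa=\frac14(1+1/M)<\frac12=1/\nu$. We are going to see that $h_\alpha$ is weakly l.s.c. in the whole range $\kappa^*\le\alpha<1/\nu$, where convexity fails.

## 4. The relaxation method

### 4.1. The lower bound

We begin with the Laplacian in the whole space. Positive measures are allowed an error $e_k$, which will absorb the variation of the coefficients.

LEMMA 4.1. *Let $w_k\rightharpoonup0$ in $H^1(\mathbb R^d)$ and $\mu_k\rightharpoonup\mu$ in $H^{-1}(\mathbb R^d)$, all supported in a fixed compact set, with $\mu_k\ge0$. Set $e_k=-\Delta w_k-(\mu_k-\mu)$. Then*
$$\limsup_k\int\Big[(\partial_1w_k)^2-\tfrac12|\nabla w_k|^2\Big]dx\le3\limsup_k\|e_k\|_{H^{-1}}\big(2\|\nabla w_k\|_{L^2}+\|e_k\|_{H^{-1}}\big).$$

*Proof.* Let $\Theta_s(x)=(4\pi s)^{-d/2}e^{-|x|^2/4s}$. We have
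$$\tfrac12\Theta_s+s\,\partial_1^2\Theta_s=\frac{x_1^2}{4s}\,\Theta_s\ge0.\tag{4.1}$$
This is the elementary case of the matrix Harnack inequality [9]. Convolution with this function has symbol $(\frac12-s\omega_1^2)e^{-s|\omega|^2}$. For $0<t\le1$ set
$$m_t(\omega)=\int_0^t\big(\tfrac12-s\omega_1^2\big)e^{-s|\omega|^2}ds,\qquad B_t(\mu)=\int m_t\,|\hat\mu|^2d\omega,$$
where the Fourier transform is unitary. Since $|m_t|\le\min\big(t,\frac32|\omega|^{-2}\big)\le3/(1+|\omega|^2)$, the quadratic form $B_t$ has norm at most $3$ on $H^{-1}(\mathbb R^d)$. By dominated convergence, $B_t(\mu)\to0$ as $t\to0$.

By (4.1) and Fubini's theorem, $B_t(\mu_k)\ge0$. Weak convergence then gives
$$B_t(\mu_k-\mu)=B_t(\mu_k)-B_t(\mu)+o(1)\ge-B_t(\mu)+o(1).$$

On the other hand, the difference between $|\omega|^4m_t(\omega)$ and $\frac12|\omega|^2-\omega_1^2$ is at most $|\omega|^2(\frac32+t|\omega|^2)e^{-t|\omega|^2}$ in modulus. This is bounded for fixed $t$, and $w_k\to0$ in $L^2$. Hence
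$$B_t(-\Delta w_k)=\int\Big[\tfrac12|\nabla w_k|^2-(\partial_1w_k)^2\Big]dx+o(1).$$

Finally,
$$|B_t(-\Delta w_k)-B_t(\mu_k-\mu)|\le3\|e_k\|_{H^{-1}}\big(2\|\nabla w_k\|_{L^2}+\|e_k\|_{H^{-1}}\big).$$
We combine these three relations and let $k\to\infty$, then $t\to0$. ■

LEMMA 4.2. *Let $\xi_k\in K^+$, $\xi_k\rightharpoonup\xi$ in $V'$, and $u_k=L^{-1}(\xi_k-\xi)\in V$. For every nonnegative $\phi\in C_c(\Omega)$,*
$$\limsup_k\int_\Omega\phi\,\big[|\nabla u_k|^2-2\kappa\,a\nabla u_k\cdot\nabla u_k\big]dx\le0 .$$

*Proof.* Set $Q(x,w)=|w|^2-2\kappa(x)\,a(x)w\cdot w$. In an orthonormal eigenbasis of $a(x)$,
$$Q(x,w)\le c(x)\big(a_1w_1^2-\tfrac12\,aw\cdot w\big),\qquad0\le c\le2/a_1.\tag{4.2}$$
If $d\ge2$, this holds with $c=1/a_1-1/a_2$, because $|w|^2\le w_1^2+(aw\cdot w-a_1w_1^2)/a_2$. If $d=1$, it holds with $c=2/a_1$.

We pass to a subsequence which realizes the upper limit and along which $|\nabla u_k|^2dx$ converges weakly-$*$ to a finite measure $\lambda$ on $\Omega$. Let $0<\eta\le1$. Choose finitely many nonnegative $\chi_j\in C_c^\infty(\Omega)$, with supports of diameter at most $\eta$, such that $\sum\chi_j^2\le1$ with equality on $\operatorname{supp}\phi$. Take $x_j\in\operatorname{supp}\chi_j$ and set $a^j=a(x_j)$.

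Fix $j$ and let $w_k=\chi_ju_k$. Since $u_k\rightharpoonup0$ in $V$, Rellich's theorem gives $\|\nabla w_k\|_{L^2}^2\to\int\chi_j^2d\lambda$ and
$$-\operatorname{div}(a^j\nabla w_k)=\chi_j\xi_k-\chi_j\xi+\operatorname{div}\big(\chi_j(a-a^j)\nabla u_k\big)+o(1)\quad\text{in }H^{-1}(\mathbb R^d).$$
The upper limit of the norm of the divergence term on the right is at most $C\eta(\int\chi_j^2d\lambda)^{1/2}$.

In an eigenbasis of $a^j$, the change of variables $X_i=x_i/\sqrt{a_i(x_j)}$ turns the operator on the left into $-\Delta$. It changes the norms by factors bounded independently of $j$ and $\eta$. Lemma 4.1, with $\mu_k=\chi_j\xi_k$, and (4.2) then give
$$\limsup_k\int\chi_j^2\,Q(x_j,\nabla u_k)\,dx\le C\eta\int\chi_j^2\,d\lambda .$$
We multiply by $\phi(x_j)$ and sum over $j$. The upper limit in the statement is therefore at most $(C\eta+\varpi(\eta))\lambda(\Omega)$, where $\varpi$ is a modulus of continuity of the coefficients of $\phi Q$. It remains to let $\eta\to0$. ■

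PROPOSITION 4.1. *If $\beta\ge\kappa$, then $G_\beta$ is weakly l.s.c. on $K\times K^+\times U$, and $g_\beta$ is weakly l.s.c. on $K\times U$.*

*Proof.* Let $(y_k,\xi_k,v_k)\rightharpoonup(y,\xi,v)$. Set
$$\psi_k=y_k-y,\qquad u_k=L^{-1}(\xi_k-\xi),\qquad r_k=L\psi_k-Lu_k.$$
These three sequences converge weakly to $0$. By compactness,
$$T(y_k,v_k)-\xi_k=T(y,v)-\xi+r_k+o(1)\quad\text{in }V'.$$

Let $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, and set $\phi=\chi/\beta$. The signs of $y_k$ and $\xi_k$ give $\langle\xi_k,y_k/\beta\rangle\ge\langle\xi_k,\phi y_k\rangle$. So
$$G_\beta(y_k,\xi_k,v_k)\ge\tfrac12\|T(y,v)-\xi\|_*^2+\langle\xi,\phi y\rangle+D_k+o(1),$$
where $D_k=\tfrac12\|r_k\|_*^2+\langle Lu_k,\phi\psi_k\rangle$.

Since $a$ is symmetric and $u_k,\psi_k\to0$ in $L^2$,
$$\langle Lu_k,\phi\psi_k\rangle=\langle L\psi_k,\phi u_k\rangle+o(1)=\langle r_k,\phi u_k\rangle+\int\phi\,a\nabla u_k\cdot\nabla u_k+o(1).$$
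By Young's inequality, $\frac12\|r_k\|_*^2+\langle r_k,\phi u_k\rangle\ge-\frac12\|\phi u_k\|^2$. Using also $\phi\kappa\le1$, we get
$$D_k\ge\int\Big[\phi\,a\nabla u_k\cdot\nabla u_k-\tfrac12\phi^2|\nabla u_k|^2\Big]+o(1)\ge-\tfrac12\int\phi^2Q(x,\nabla u_k)+o(1).$$
Lemma 4.2 yields $\liminf D_k\ge0$.

It remains to remove $\chi$. Let $w=y/\beta$, and let $w_m\to w$ in $V$, with $w_m\in C_c^\infty(\Omega)$ nonnegative. If $\chi=1$ on $\operatorname{supp}w_m$, then $\chi w\ge\min(w,w_m)$, and $\min(w,w_m)\to w$ in $V$. Hence $\sup_\chi\langle\xi,\chi w\rangle=\langle\xi,w\rangle$, which proves the first assertion.

The second follows by taking optimal elements $\xi_k$, which are bounded by Theorem 2.1 iii. ■

### 4.2. The upper bound

We now construct sequences for which these estimates are sharp. They depend only on the two directions of weakest diffusion.

LEMMA 4.3. *Let $d\ge2$, let $a$ be constant, and let $\sigma,\tau>0$. There exist smooth functions $\psi_k,\zeta_k$ and smooth vector fields $\Gamma_k$ on $\mathbb R^d$ such that:*

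*i. $\psi_k\ge-\sigma$, $\ \zeta_k\ge-\tau$, and $-\operatorname{div}(a\nabla\psi_k)=\zeta_k+\operatorname{div}\Gamma_k$;*

*ii. $\psi_k\rightharpoonup0$ in $H^1_{loc}$ and $\Gamma_k\rightharpoonup0$ in $L^2_{loc}$;*

*iii. for every nonnegative $\phi\in C_c(\mathbb R^d)$,*
$$\int\phi\,\zeta_k\psi_k\to-\sigma\tau\int\phi,\qquad\tfrac12\int\phi\,|\Gamma_k|^2\to\frac{\sigma\tau}\kappa\int\phi,\qquad\limsup_k\int\phi\,a\nabla\psi_k\cdot\nabla\psi_k\le9\sigma\tau\int\phi .$$

*Proof.* We first work on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. Let $P_s$ be its heat kernel, which is the periodization of $\Theta_s$, and let $D=a_1^{-1}\partial_1^2+a_2^{-1}\partial_2^2$. For $0<\delta<\frac12$ set
$$\zeta=P_\delta-1,\qquad u=\int_\delta^\infty(P_s-1)\,ds,\qquad w=\int_\delta^\infty(s-\delta)(P_s-1)\,ds,\qquad\psi=u+\frac1\kappa Dw .$$
These functions have mean zero, and
$$-\Delta u=\zeta,\qquad-\Delta w=u,\qquad-\Delta\psi=\zeta+\kappa^{-1}Du.$$

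Let $E=\int_{\mathbb T^2}|\nabla u|^2=\int_{2\delta}^\infty(P_s(0)-1)\,ds$. As $\delta\to0$, each of $E$, $u(0)$ and $\int_\delta^1P_s(0)\,ds$ equals $\frac1{4\pi}\log\frac1\delta+O(1)$.

The function $u$ is symmetric in its two variables, so $\int(\partial_1u)^2=\int(\partial_2u)^2=E/2$. Therefore
$$-\int u\,Du=2\kappa E,\qquad\int\zeta\psi=E+\frac1\kappa\int u\,Du=-E.\tag{4.3}$$

The Fourier coefficients of $u$ are nonnegative. Those of $\psi$ are obtained by multiplying them by numbers in $[-3,1]$, since $1/a_1\le4\kappa$. So
$$\int|\nabla\psi|^2\le9E,\qquad|\psi|\le3u(0).\tag{4.4}$$

We need a sharper bound from below. By (4.1), $\partial_i^2P_s\ge-P_s/2s$, hence $DP_s\ge-2\kappa P_s/s$. In the formula
$$\psi=\int_\delta^\infty\Big[P_s-1+\frac{s-\delta}\kappa DP_s\Big]ds,$$
the integrand is thus at least $-P_s-1\ge-P_s(0)-1$. The part $s\ge1$ of the integral is bounded uniformly in $\delta$. So there is $C_0>0$, independent of $\delta$, such that
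$$\psi\ge-E-C_0.\tag{4.5}$$

Now define $\varepsilon>0$ by $\tau\varepsilon^2(E+C_0)=\sigma$. As $\delta\to0$, we have $\varepsilon\to0$ and $\tau^2\varepsilon^2E\to\sigma\tau$. In an orthonormal eigenbasis of $a$, put $X=\varepsilon^{-1}(x_1/\sqrt{a_1},\,x_2/\sqrt{a_2})$ and
$$\psi_\delta(x)=\tau\varepsilon^2\psi(X),\qquad\zeta_\delta(x)=\tau\zeta(X),\qquad\Gamma_\delta(x)=\frac{\tau\varepsilon^2}\kappa\nabla_x[u(X)].$$
Assertion i follows from (4.5), from $P_\delta\ge0$, and from the equation for $\psi$.

These functions are periodic, with periods of order $\varepsilon$. By (4.3), (4.4) and Poincaré's inequality, their means satisfy
$$\overline{\zeta_\delta\psi_\delta}=-\tau^2\varepsilon^2E,\qquad\tfrac12\overline{|\Gamma_\delta|^2}=\frac{\tau^2\varepsilon^2E}\kappa,\qquad\overline{a\nabla\psi_\delta\cdot\nabla\psi_\delta}\le9\tau^2\varepsilon^2E,\qquad\overline{\psi_\delta^2}\le C\tau^2\varepsilon^4E .$$
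Moreover $\overline{\Gamma_\delta}=0$. The mean of $|\zeta_\delta\psi_\delta|$ is bounded, since $\overline{|\zeta_\delta|}\le2\tau$ and $\psi_\delta$ is uniformly bounded by (4.4).

If periodic functions have periods tending to $0$ and bounded mean modulus, then their difference from their mean tends to $0$ against every function of $C_c(\mathbb R^d)$. This gives ii and iii along any sequence $\delta_k\to0$. ■

PROPOSITION 4.2. *Let $\alpha>0$ and $\beta=\max(\alpha,\kappa)$. For every $(y,\xi,v)\in K\times K^+\times U$ there exist $(y_k,\xi_k)\in K\times K^+$ such that*
$$(y_k,\xi_k)\rightharpoonup(y,\xi),\qquad G_\alpha(y_k,\xi_k,v)\to G_\beta(y,\xi,v).$$

*Proof.* There is nothing to prove if $d=1$, so let $d\ge2$. As $G_\alpha\ge G_\beta$, Proposition 4.1 gives the lower inequality along any weakly convergent sequence.

The sublevel sets of $G_\alpha(\cdot,\cdot,v)$ are bounded, and the weak topology is metrizable on bounded sets. So it suffices to find, in every weak neighbourhood of $(y,\xi)$ and for every $\epsilon>0$, a pair where $G_\alpha\le G_\beta(y,\xi,v)+\epsilon$.

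Nonnegative test functions are dense in $K$, and also in $K^+$ by the bipolar theorem. Since $G_\beta$ is norm continuous, we may assume $y,\xi\in C_c^\infty(\Omega)$.

Take a grid of closed cubes of side $\eta<1$. Let $Q_j$, with centres $x_j$, be those cubes contained in $\Omega$ for which
$$\kappa(x_j)>\alpha,\qquad\sigma_j=\min_{Q_j}y>0,\qquad\tau_j=\min_{Q_j}\xi>0 .$$
Choose $\chi_j\in C_c^\infty(\operatorname{int}Q_j)$ with $0\le\chi_j\le1$ and $\int\chi_j^2\ge(1-\eta)|Q_j|$. We apply Lemma 4.3 to $a^j=a(x_j)$, $\sigma_j$, $\tau_j$, and set
$$y_k=y+\sum_j\chi_j\psi_{j,k}\in K,\qquad\xi_k=\xi+\sum_j\chi_j\zeta_{j,k}\in K^+ .$$

Then $y_k\rightharpoonup y$. Derivatives of the $\chi_j$ only produce terms that tend to $0$ in $V'$, so
$$r_k:=L(y_k-y)-(\xi_k-\xi)=\operatorname{div}\sum_j\chi_j\big(\Gamma_{j,k}+(a^j-a)\nabla\psi_{j,k}\big)+o(1)\quad\text{in }V'.$$
In particular $r_k\rightharpoonup0$, and hence $\xi_k\rightharpoonup\xi$.

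We have $\|\operatorname{div}\Gamma\|_*\le\|\Gamma\|_{L^2}$, and $|a-a^j|\le C\eta$ on $Q_j$. With $I_j=\sigma_j\tau_j\int\chi_j^2$, Lemma 4.3 iii gives
$$\limsup_k\tfrac12\|r_k\|_*^2\le\sum_j\Big(\frac1{\kappa(x_j)}+C\eta\Big)I_j,\qquad\langle\xi_k-\xi,y_k-y\rangle\to-\sum_jI_j .$$
Expanding $G_\alpha$, we obtain
$$\limsup_kG_\alpha(y_k,\xi_k,v)\le G_\alpha(y,\xi,v)-\sum_j\Big(\frac1\alpha-\frac1{\kappa(x_j)}-C\eta\Big)I_j .$$
As $\eta\to0$, the sum converges to $\int_\Omega(1/\alpha-1/\kappa)^+\xi y\,dx$, which equals $G_\alpha(y,\xi,v)-G_\beta(y,\xi,v)$. ■

We can now state the main result.

THEOREM 4.1. *Let $\alpha>0$ and $\beta=\max(\alpha,\kappa)$. The weakly l.s.c. envelope of $h_\alpha$ on $K\times U$ is $\bar h_\alpha=\alpha^2g_\beta$, that is,*
$$\bar h_\alpha(y,v)=\max\Big\{-\alpha\langle T(y,v),z-y\rangle-\tfrac12\|z-y\|^2\ \Big|\ z\in V,\ z\ge\Big(1-\frac\alpha\beta\Big)y\Big\}.\tag{4.6}$$
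*More precisely, $\bar h_\alpha$ is weakly l.s.c., $\bar h_\alpha\le h_\alpha$, and for every $(y,v)\in K\times U$ there exist $y_k\in K$ with $y_k\rightharpoonup y$ and $h_\alpha(y_k,v)\to\bar h_\alpha(y,v)$.*

*Proof.* Formula (4.6) is (2.2) with $p=(y-z)/\alpha$. We have $g_\beta\le g_\alpha$, and $g_\beta$ is weakly l.s.c. by Proposition 4.1. Applying Proposition 4.2 with the element $\xi$ that is optimal for $g_\beta(y,v)$, we get $\limsup g_\alpha(y_k,v)\le g_\beta(y,v)$. ■

COROLLARY 4.1. *The functional $h_\alpha$ is weakly l.s.c. on $K\times U$ if and only if $\alpha\ge\kappa^*$.*

*Proof.* If $\alpha\ge\kappa^*$, then $\beta=\alpha$.

Otherwise, choose $x_0\in\Omega$ with $\kappa(x_0)>\alpha$, and a nonnegative $y\in C_c^\infty(\Omega)$ with $y(x_0)>0$. If $T$ takes the value $\Lambda y/\alpha+1$, then $p=y/\alpha$ and $\xi=1$ are optimal for $g_\alpha$. Hence
$$g_\beta\le g_\alpha-\int_\Omega(1/\alpha-1/\beta)\,y\,dx<g_\alpha .$$
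By Theorem 2.1 ii and the density of $U$ in $V'$, the strict inequality also holds at $T(y,v)$ for some $v\in U$. ■

REMARK 4.1. The functionals $\bar h_\alpha$ and $h_\alpha$ have the same zeros, so relaxation does not enlarge the feasible set. For $d\ge2$, the quotient $\bar h_\alpha/\alpha^2$ no longer depends on $\alpha$ once $\alpha\le\min\kappa$. For the Laplacian this reads
$$\bar h_\alpha=4\alpha^2h_{1/2}\qquad\text{for }0<\alpha\le\tfrac12 .$$

## 5. Applications and Examples

### 5.1. Existence for the penalized problems

Let $U_{ad}\subset U$ be nonempty, closed and convex. Let $J:V\times U\to\mathbb R$ be convex, continuous and bounded below. Assume that $(y^*,v^*)$ minimizes $J$ among the pairs of $K\times U_{ad}$ that satisfy the variational inequality. The penalized problem of [3] is
$$(\mathcal P^n_\alpha)\qquad\inf_{K\times U_{ad}}J_n,\qquad J_n(y,v)=J(y,v)+nh_\alpha(y,v)+\tfrac12\|y-y^*\|^2+\tfrac12\|v-v^*\|_U^2 .$$

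THEOREM 5.1. *If $\alpha\ge\kappa^*$, then $(\mathcal P_\alpha^n)$ has a solution for every $n$.*

*Proof.* The functional $J_n$ is coercive on the weakly closed set $K\times U_{ad}$. It is weakly l.s.c. by Corollary 4.1. ■

So for the obstacle problem, Ekeland's principle can be dispensed with on a range of $\alpha$ that contains the range $\alpha>1/\nu$ of [3] and may be strictly larger.

### 5.2. The case of the Laplacian

Below the threshold, solutions may really fail to exist. We prove this for the Laplacian only, where the effect of the term $\frac12\|y-y^*\|^2$ can be computed exactly.

THEOREM 5.2. *Let $A=-\Delta$ and $d\ge2$.*

*i. If $n(1-2\alpha)\le1$, then $(\mathcal P^n_\alpha)$ has a solution for all data as in Section 5.1.*

*ii. Let $0<\alpha<\frac12$, $f=-1$ and $U_{ad}=\{v\le0\}$. There is a nonnegative convex $\mathcal C^1$ functional $J$, independent of $n$, such that $(\mathcal P_\alpha^n)$ has no solution whenever $n(1-2\alpha)>1$.*

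*Proof.* i. By (2.1), $nh_\alpha+\frac12\|y-y^*\|^2$ is a supremum of functions, each of which is the sum of $\frac12(1+2n\alpha-n)\|y\|^2$ and of a weakly sequentially continuous term. So $J_n$ is weakly l.s.c.

ii. We may assume that $\Omega$ contains the closed ball of centre $0$ and radius $R$. Set
$$q(x)=\log^+\frac R{|x|},\qquad\ell(x)=\frac{\alpha|x|^2}{d+2},\qquad j(x,s)=\int_s^\infty\min\Big\{q(x),\Big(q(x)-\frac t{\ell(x)}\Big)^+\Big\}dt .$$
The function $j(x,\cdot)$ is nonnegative, convex and $\mathcal C^1$. Also $j(\cdot,0)\in L^1$ and $|\partial_sj|\le q\in L^2$. Therefore
$$J(y,v)=\int_\Omega j(x,y)\,dx+\tfrac12\|v\|_U^2$$
is convex and $\mathcal C^1$ on $L^2\times L^2$. Every admissible control has state $0$, so $(y^*,v^*)=(0,0)$.

Let $n(1-2\alpha)>1$ and set
$$N=n\alpha^2,\qquad\gamma=\sqrt{1+1/N},\qquad c=N(1+\gamma),\qquad\theta=\frac1\alpha-1-\gamma .$$
The condition on $n$ is equivalent to $\theta>0$. Writing $F=v-1$, we define for $t\ge0$
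$$R_t(y,v)=\min_{\xi\in K^+}\Big\{\tfrac12\|\gamma\Lambda y+F+\xi\|_*^2+t\langle\xi,y\rangle\Big\}.$$
Expanding the squares gives the two identities
$$J_n(y,v)=\int_\Omega\big[j(x,y)+cy\big]dx-c\int_\Omega vy\,dx+\|v\|_U^2+NR_\theta(y,v),\tag{5.1}$$
$$R_t(y,v)=g_{\alpha_t}(\gamma y,v)+2\gamma\langle F,y\rangle,\qquad\text{where }\ \frac1{\alpha_t}=2+\frac t\gamma.\tag{5.2}$$

The unique minimizer of $s\mapsto j(x,s)+cs$ on $[0,\infty)$ is
$$\bar y(x)=\ell(x)\,(q(x)-c)^+=\frac{\alpha|x|^2}{d+2}\log^+\frac{R_c}{|x|},\qquad R_c=Re^{-c}.$$
Let $m=\int_\Omega[j(x,\bar y)+c\bar y]\,dx$. Since $v\le0\le y$, relation (5.1) gives $J_n\ge m$.

In the ball $|x|<R_c$ we have
$$\Delta\bar y=\frac{2d\alpha}{d+2}\log\frac{R_c}{|x|}-\alpha\ge-\alpha.$$
The jump of the radial derivative on the sphere $|x|=R_c$ adds a positive measure to $\Delta\bar y$. Since $\gamma\alpha<1-\alpha$, the element $\bar\xi=1-\gamma\Lambda\bar y$ satisfies $\bar\xi\ge\alpha$. Consequently $R_0(\bar y,0)=0$ and $\langle\bar\xi,\bar y\rangle>0$.

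Now $\alpha_\theta<\frac12=\alpha_0=\kappa$. Theorem 4.1 and (5.2) provide $y_k\in K$ with $y_k\rightharpoonup\bar y$ and $R_\theta(y_k,0)\to R_0(\bar y,0)=0$. Hence $\inf J_n=m$.

By (5.1), a minimizer must satisfy $y=\bar y$, $v=0$ and $R_\theta(\bar y,0)=0$. The last equality forces $\langle\bar\xi,\bar y\rangle=0$, which is false. ■

### 5.3. Controls in $H^{-1}$

In this section $d\ge2$ and $A$ is again general. For $F\in V'$, let $S(F)$ be the solution $y\in K$ of
$$Ay-F\in K^+,\qquad\langle Ay-F,y\rangle=0.$$
Complementarity can be lost under weak convergence of the data, as the constructions of [5] already show. We obtain the exact price of this loss.

THEOREM 5.3.

*i. If $F_k\rightharpoonup F$ in $V'$ and $S(F_k)\rightharpoonup y$ in $V$, then $\xi=Ay-F\in K^+$ and*
$$\liminf_k\tfrac12\|F_k-F\|_*^2\ge\langle\xi,y/\kappa\rangle .$$

*ii. Conversely, let $(y,\xi)\in K\times K^+$ and $F=Ay-\xi$. There exist $F_k\rightharpoonup F$ with $S(F_k)\rightharpoonup y$ and $\frac12\|F_k-F\|_*^2\to\langle\xi,y/\kappa\rangle$.*

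*Proof.* We take $f=F$ and $v=0$, so that $G_\kappa(y,\xi,0)=\langle\xi,y/\kappa\rangle$.

i. Let $y_k=S(F_k)$ and $\xi_k=Ay_k-F_k$. Then $\xi_k\rightharpoonup\xi$, so $\xi\in K^+$. Also $\langle\xi_k,y_k/\kappa\rangle=0$, so $G_\kappa(y_k,\xi_k,0)=\frac12\|F_k-F\|_*^2$. Proposition 4.1 gives the result.

ii. Fix $0<\alpha<\min\kappa$ and take the sequence $(y_k,\xi_k)$ of Proposition 4.2. Then
$$\lim G_\alpha(y_k,\xi_k,0)=G_\kappa(y,\xi,0)\le\liminf G_\kappa(y_k,\xi_k,0).$$
As $1/\alpha-1/\kappa$ has a positive lower bound, it follows that $\langle\xi_k,y_k\rangle\to0$. So $F_k=Ay_k-\xi_k$ satisfies $F_k\rightharpoonup F$ and $\frac12\|F_k-F\|_*^2\to\langle\xi,y/\kappa\rangle$.

Finally, let $y_k'=S(F_k)$ and $\xi_k'=Ay_k'-F_k$. Then
$$\tfrac\nu2\|y_k'-y_k\|^2\le\langle\xi_k'-\xi_k,y_k'-y_k\rangle\le\langle\xi_k,y_k\rangle\to0 ,$$
so $y_k'\rightharpoonup y$. ■

COROLLARY 5.1. *Let $\Phi:L^2(\Omega)\to\mathbb R$ be continuous and bounded below, and let $\rho>0$. Then*
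$$\inf_{r\in V'}\Big\{\Phi(S(f+r))+\frac\rho2\|r\|_*^2\Big\}=\min_{(y,\xi)\in K\times K^+}\Big\{\Phi(y)+\frac\rho2\|Ay-f-\xi\|_*^2+\rho\,\langle\xi,y/\kappa\rangle\Big\}.\tag{5.3}$$
*The infimum is attained if and only if some minimizer of the right-hand side satisfies $\langle\xi,y\rangle=0$. If $A=-\Delta$ and $\Phi$ is convex, the right-hand side is a convex problem.*

*Proof.* The minimum exists by Theorem 2.1 iii and Proposition 4.1. The left-hand problem is the restriction of the right-hand one to the pairs with $\langle\xi,y\rangle=0$, through $r=Ay-f-\xi$.

Given any pair $(y,\xi)\in K\times K^+$, take $F_k$ from Theorem 5.3 ii and set $r_k=F_k-f$. Then
$$\|r_k\|_*^2=\|F-f\|_*^2+\|F_k-F\|_*^2+o(1),$$
so the cost of $r_k$ converges to the right-hand cost of $(y,\xi)$. This proves (5.3) and the criterion for attainment.

For the Laplacian $\kappa=\frac12$, and the last two terms of (5.3) add up to $\frac\rho2\|\Lambda y+f+\xi\|_*^2-2\rho\langle f,y\rangle$, which is jointly convex in $(y,\xi)$. ■

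REMARK 5.1. The infimum need not be attained, even for a tracking functional. Let $e\ge0$ be a first eigenfunction of $A=-\Delta$, with eigenvalue $\lambda_1$, and let $0<s<1/\lambda_1$. Take $f=-e$ and $\Phi(y)=\frac12\|y-(2\rho+s)e\|_{L^2}^2$. The convex form above shows that the only minimizer of the right-hand side of (5.3) is $(y,\xi)=(se,(1-s\lambda_1)e)$. This pair is not complementary.
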